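# How Tight Can the Convex Outer Adversarial Polytope Be? A Depth Lower Bound at Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex outer adversarial polytope of Wong and Kolter is a linear programming relaxation of the set of outputs that a ReLU network reaches from an $\ell_\infty$ ball. We ask how close it can come to the convex hull of that set when the network may be replaced by any other that computes nearly the same function, with no limit on width or weights. For $m$ outputs and $L$ hidden layers, with $C\log m\le L\le m$, the worst-case answer is a dilation factor of $\sqrt{m/L}$, up to logarithmic factors in $m$. A constant factor needs $\Omega(m/\log m)$ layers, and $O(m)$ layers suffice. The lower bound holds even if the linear program is solved exactly, provided its activation bounds follow from the relaxation itself. The upper bounds concern one given ball and an origin-symmetric hull, and use very wide networks with optimal activation bounds. These results are about all linear functions of the output at once, not the few margins in a classification certificate. The main tool is a bound on the total weight of the dual solutions that does not depend on the number of neurons.

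## 1 Introduction

Wong and Kolter (2018) certify a ReLU network by enclosing its reachable outputs in a convex polytope and optimizing linear functions over that polytope. Their plots for networks with two outputs are encouraging. The enclosure can be poor for random weights, but after robust training it follows the true set closely. Tightness therefore depends on how a function is represented, and an example of one badly relaxed network says little about the limits of the method.

Later theory adds to the optimism. Every continuous function can be approximated by a network on which even interval arithmetic bounds each output coordinate almost exactly (Baader et al., 2020; Wang et al., 2022). Coordinate ranges, however, give only a bounding box. The whole polytope matters when a representation must serve linear heads that are chosen later. It also matters when one bounds the distance from a point to the range of a network, as in the inversion problems that Wong and Kolter suggest as a further application. Can a sufficiently wide network make the whole polytope tight?

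In this paper we show that, in the worst case, it cannot. We construct targets with one input and $m$ outputs for which every approximating network with $L\le m$ hidden layers has an outer polytope that is too large by a factor $\Omega(\sqrt{m/L}/\log m)$. Each target is itself computed with one hidden layer. The approximating network may have any width, any real weights and any skip connections. We assume only that the activation bounds are valid over the relaxation of the preceding layers. This covers Wong and Kolter's algorithm, and also the costlier method that solves a linear program (LP) for every bound.

We then show that depth does help, at nearly this rate. For a given ball and an origin-symmetric hull, a factor $O(\sqrt{m\log m/L})$ is achievable when $C\log m\le L\le m$, and a factor $1+\eta$ is achievable with $O(m\log(2+1/\eta))$ layers. These gains use the exact LP. With Wong and Kolter's fixed choice of dual variables, the worst-case factor is at least $\sqrt{m/2}$ at every depth.

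## 2 Background and Related Work

Three lines of work bear on our question. The first studies the relaxation of a *given* network. The ReLU relaxation appears in Ehlers (2017). Salman et al. (2019) showed that it dominates a large family of verifiers, and measured its gap experimentally. Raghunathan et al. (2018) proved polynomial gaps for random networks with one hidden layer. Such results leave open that another network for the same function has no gap.

The second line allows the network to be chosen. Baader et al. (2020) and Wang et al. (2022) prove the approximation theorems mentioned above, the latter with a coordinatewise version for vector outputs. Mirman et al. (2021) show that *exact* bounds can be unattainable for interval arithmetic. The closest negative result to ours is by Baader et al. (2024): no network computing $\max(x_1,x_2)$ has exact LP bounds on all boxes. Both obstructions disappear when an arbitrarily small error is allowed. Ours tolerates constant error in every coordinate and gives a polynomial gap. Mao et al. (2024) show that multi-neuron relaxations can be made exact by rewriting the network. Our lower bound does not apply to those relaxations.

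The third line concerns the complexity of polytopes. Bakaev et al. (2025) study polytopes built by Minkowski sums and convex hulls of pairs. They prove that approximating a simplex needs depth logarithmic in the dimension, at any width. Our LP also forms intersections, and our depth bound is nearly linear in the dimension. Extension complexity (Yannakakis, 1991) bounds the *size* of an LP, and Hertrich and Loho (2024) use it to bound the size of monotone and input-convex networks. Size bounds alone cannot answer our question, since our LP may be arbitrarily large.

We do borrow a method from that literature. The hyperplane separation argument (see Rothvoß, 2017) bounds the total *weight* of a nonnegative factorization, however many terms it has. Our separating functional is a noise kernel truncated to low degree. Pelleriti and Pokutta (2026) use this kernel on essentially the same slack matrix, and Brown-Cohen and Raghavendra (2020) use a related test based on a planted distribution. We give a short self-contained version for random point sets. The new step is Theorem 1, which shows that depth alone controls this weight for the outer adversarial polytope.

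## 3 The Best Possible Outer Polytope

We first define the relaxation and a measure of its looseness. We then bound its dual solutions independently of width, and use that bound to construct hard outputs. Finally we give a nearly matching construction and state the consequences. The proofs of the theorems and of Corollary 1 are in Appendix A.

### 3.1 Outer Bounds and Their Looseness

A network $g$ has $L\ge1$ hidden layers, some of which may be empty. Neuron $j$ computes $z_j=[\hat z_j]_+=\max\{\hat z_j,0\}$, where $\hat z_j$ is affine in the input and the activations of earlier layers. The output $y\in\mathbb R^m$, with $m\ge2$, is affine in the input and all activations.

Let $K$ be an $\ell_\infty$ ball of positive radius, and put $Q_0=K$. Given $Q_{i-1}$, choose bounds $\ell_j,u_j$ for the neurons of layer $i$. To form $Q_i$, adjoin variables $z_j$ with $z_j=0$ if $u_j\le0$, with $z_j=\hat z_j$ if $\ell_j\ge0$, and otherwise with

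$$
z_j\ge0,\qquad z_j\ge\hat z_j,\qquad z_j\le\frac{u_j(\hat z_j-\ell_j)}{u_j-\ell_j}. \tag{1}
$$

The *outer polytope* is $\tilde{\mathcal Z}=y(Q_L)$.

We call the bounds *admissible* if $\ell_j\le\hat z_j\le u_j$ throughout $Q_{i-1}$. In that case $g(K)\subseteq\tilde{\mathcal Z}$. We call them *optimal* if they are the minimum and maximum of $\hat z_j$ over $Q_{i-1}$. Optimal bounds give the smallest outer polytope among admissible choices. The bounds from Wong and Kolter's Algorithm 1 are admissible by weak duality.

**Looseness.** Let $\Lambda(m,L)$ be the infimum of the numbers $D\ge1$ with the following property. Take any $\ell_\infty$ ball $K$ in any dimension, any $\delta>0$, and any continuous $f:K\to\mathbb R^m$ whose hull $P=\operatorname{conv}f(K)$ is origin-symmetric with nonempty interior. Then some network $g$ with $L$ hidden layers satisfies, under optimal bounds,

$$
\max_{x\in K}\|g(x)-f(x)\|_\infty\le\delta
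\qquad\text{and}\qquad
\tilde{\mathcal Z}\subseteq D\cdot P .
$$

Thus $\Lambda(m,L)$ is the looseness that remains with unlimited width, perfect training and exact LP solving.

### 3.2 Bounding Dual Solutions Independently of Width

A dual solution proves an inequality in direction $c$ by combining constraints with nonnegative multipliers. A wide network has many constraints, and different directions could use entirely different ones. The next theorem limits this freedom. After weakening the inequalities by a constant factor, we can charge each constraint its largest multiplier over *all* directions and still obtain a bounded total.

**Theorem 1.** *Fix a network with $L$ hidden layers, an $\ell_\infty$ ball and admissible bounds. Let $\Gamma\subseteq\{\pm1\}^m$ be nonempty. Suppose that on $Q_L$ we have $\|y\|_\infty\le h$ and $|c^Ty|\le h$ for all $c\in\Gamma$. Then there are finitely many nonnegative functions $\mu_\omega$ on $\Gamma$ and $F_\omega$ on $Q_L$ such that*

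$$
5h-c^Ty(t)=\sum_\omega\mu_\omega(c)F_\omega(t)\qquad(c\in\Gamma,\ t\in Q_L)
$$

*and*

$$
\sum_\omega(\max\mu_\omega)(\max F_\omega)\le42\,mh\,\bigl(24(L+1)\bigr)^L .
$$

The proof is a backward pass of the kind performed by Wong and Kolter's dual network. The difficulty comes from neurons with $u_j/|\ell_j|$ very large or very small, since one side of their triangle can amplify the multipliers without limit. We replace such sides by flat ones, at a cost of a factor $1+1/L$ per layer.

### 3.3 Outputs That Shallow Networks Cannot Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. For all $m\ge2$ and $L\ge1$, with $s=L\log(2L)+\log m$, there is a nonempty set $\mathcal A\subseteq\{\pm1\}^m$ such that:*

*(a) For at least 99% of the vectors $c\in\{\pm1\}^m$,*

$$
\max_{a\in\mathcal A}|c^Ta|\le C\sqrt{ms\log(2+m/s)} .
$$

*(b) Take any network with $L$ hidden layers, any $\ell_\infty$ ball and any admissible bounds. If $\tilde{\mathcal Z}$ comes within $\ell_\infty$ distance $1/20$ of every point of $\mathcal A$, then for at least half of the vectors $c\in\{\pm1\}^m$,*

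$$
\max_{y\in\tilde{\mathcal Z}}|c^Ty|>m/20 .
$$

The box $[-1,1]^m$ already gives $|c^Ty|\le m$. So in half of these directions, the LP improves on that box by less than a factor of 20, although the points of $\mathcal A$ typically give values of order at most $\sqrt{mL}$, up to logarithms. Part (b) restricts neither the input dimension nor the inputs at which the network produces the points of $\mathcal A$.

### 3.4 Tight Outer Bounds via Depth

In the other direction, each additional layer lets the relaxation follow twice as many vertices.

**Theorem 3.** *Let $K$ be an $\ell_\infty$ ball, let $f:K\to\mathbb R^m$ be continuous, and let $V$ be a finite set with $f(K)\subseteq\operatorname{conv}V$. For every $\delta>0$ there is a network $g$ with $\lceil\log_2|V|\rceil+3$ hidden layers and no skip connections such that $\|g-f\|_\infty\le\delta$ on $K$ and, under optimal bounds,*

$$
\tilde{\mathcal Z}\subseteq\operatorname{conv}V+[-\delta,\delta]^m .
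$$

The network routes a unit of mass down binary trees whose leaves are the points of $V$. Each split uses one ReLU, whose upper constraint in (1) proves that a child receives almost no more mass than its parent holds.

### 3.5 Worst-Case Guarantees

**Looseness as a function of depth.** Theorems 2 and 3 determine $\Lambda$ up to logarithmic factors.

**Corollary 1.** *There is an absolute constant $C$ such that:*

1. *For $1\le L\le m$, we have $\Lambda(m,L)\ge\sqrt{m/L}\,/(C\log m)$. This is witnessed by a target with one input that is computed with one hidden layer.*
2. *For $C\log m\le L\le m$, we have $\Lambda(m,L)\le C\sqrt{m\log m/L}$.*
3. *For $\eta>0$ and $L\ge m\log_2(3+2/\eta)+4$, we have $\Lambda(m,L)\le1+\eta$.*
4. *For fixed $D$ and $m\to\infty$, the bound $\Lambda(m,L)\le D$ forces $L=\Omega(m/\log m)$.*

Since the hard target has one input, the lower bounds hold for every choice of input norm.

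**Fixed dual variables.** Wong and Kolter set their free dual variables to $\alpha_j=u_j/(u_j-\ell_j)$, which yields a lower bound $J(c)$ on $c^Ty$. With this choice depth no longer helps.

**Corollary 2.** *If $\tilde{\mathcal Z}$ is replaced by $\{y:c^Ty\ge J(c)\text{ for all }c\}$ in the definition of $\Lambda$, the resulting quantity is at least $\sqrt{m/2}$ for every $L$. At depth $3m+4$ it therefore exceeds $\Lambda$ by a factor of at least $\sqrt{m/8}$.*

*Proof.* Their dual network is then linear in $c$, so their objective has the form $J(c)=c^Ty_0-\sum_j|c^Tb_j|$. The certified set is thus a zonotope, as in Singh et al. (2018). The rest is the classical estimate behind the projection constant of $\ell_1^m$ (Grünbaum, 1960).

Take $P$ to be the unit $\ell_1$ ball. The zonotope has width at least $2(1-\delta)$ along each axis, so $\sum_j\|b_j\|_1\ge(1-\delta)m$. If it lies in $DP$, then averaging over $c\in\{\pm1\}^m$ and using Khintchine's inequality gives

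$$
D\ge\sum_j\mathbb E|c^Tb_j|\ge\sum_j\frac{\|b_j\|_2}{\sqrt2}\ge(1-\delta)\sqrt{m/2}.
$$

Let $\delta\to0$. For the last claim, use Corollary 1(3) with $\eta=1$. ∎

## 4 Discussion

The admissibility assumption cannot be dropped. The constraints (1) imply $\ell_j\le\hat z_j\le u_j$. If an exact verifier supplied the true activation ranges, then one extra layer, with pre-activations $c^Ty-\text{const}$ for many $c$, would cut the polytope down to nearly the true hull. The exact verifier would then be doing the work.

Our results also do not bound certified classification error. That certificate uses only $m-1$ linearly independent directions. On a given ball, their ranges can be made tight by clipping, at the cost of two layers. The obstruction arises when one representation has to serve many more directions than it has dimensions.

## 5 Conclusion

With unlimited width, the worst-case looseness of the convex outer adversarial polytope is $\sqrt{m/L}$ up to logarithmic factors, for $C\log m\le L\le m$. Additional layers are usually regarded as a source of relaxation error. For the targets constructed here, they are also necessary to remove it.

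Several questions remain. We have not closed the gap between $m/\log m$ and $m$ layers for constant looseness. Our hard sets are random rather than explicit. The networks of Theorem 3 are extremely wide and tailored to one ball, so they show what is possible without giving a training method.

## A Proofs

### A.1 LP Formulation in Normalized Coordinates

Rescale each input coordinate to a variable $t_j\in[0,1]$. Let $I_0$ index these variables, and set $A_j=B_j=1$ for $j\in I_0$. For $i\ge1$, let $I_i$ index the neurons of layer $i$ with $\ell_j<0<u_j$. For these, replace $z_j$ by

$$
t_j=1-\frac{\hat z_j}{\ell_j}+\frac{u_j-\ell_j}{u_j\ell_j}\,z_j .
$$

All activations and outputs are affine in $t$. The constraints (1) become

$$
0\le t_j\le\min\{A_j,B_j\},\qquad\{A_j,B_j\}=\{1-\hat z_j/\ell_j,\ 1-\hat z_j/u_j\}.
$$

We regard $Q_i$ as a set of vectors $t$, and $Q_{-1}$ as a point. For $j\in I_i$, the functions $A_j,B_j$ depend only on earlier layers. By admissibility they are nonnegative on $Q_{i-1}$. They also satisfy

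$$
B_j-1=\kappa_j(1-A_j)\quad\text{for some constant }\kappa_j>0. \tag{2}
$$

In particular, $t_j\le1$ on $Q_i$.

Define a point $o\in Q_L$, layer by layer, by $o_j=\frac12\min\{A_j(o),B_j(o)\}$. Name the two functions so that $A_j(o)\le B_j(o)$, which gives $A_j(o)=2o_j$.

Put $M=L+1$ and $\gamma=24M$. Call $j$ *steep* if $B_j(o)>M$. Set $\tilde B_j=1$ if $j$ is steep, and $\tilde B_j=B_j$ otherwise. For an affine function $G$, write $G_j$ for the coefficient of $t_j$, and define the seminorm

$$
\|G\|=\sum_{i=0}^L\gamma^i\sum_{j\in I_i}|G_j|\,o_j .
$$

**Lemma 1.**

*(a) If $G$ depends only on layers up to $i$ and is nonnegative on $Q_i$, then $\|G\|\le2\gamma^iG(o)$.*

*(b) For $j\in I_i$, we have $\|A_j\|+\|\tilde B_j\|\le\gamma^io_j/2$.*

*(c) For every affine $G$ and every $t\in Q_L$, we have $|G(t)-G(o)|\le\|G\|$.*

*Proof.* (a) Hold the earlier layers at $o$. The variables $t_j$ with $j\in I_i$ then range independently over $[0,2o_j]$. Nonnegativity gives $\sum_{j\in I_i}|G_j|o_j\le G(o)$.

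Let $G'$ be $G$ with these variables set to zero. Then $G'\ge0$ on $Q_{i-1}$, and $G'(o)\le2G(o)$. Repeating the argument gives

$$
\|G\|\le\sum_{i'\le i}\gamma^{i'}2^{i-i'}G(o)\le2\gamma^iG(o).
$$

(b) The case $i=0$ is trivial. For $i\ge1$, part (a) gives $\|A_j\|\le4\gamma^{i-1}o_j$. We claim that $\|\tilde B_j\|\le8M\gamma^{i-1}o_j$.

- If $j$ is steep, then $\|\tilde B_j\|=0$.
- If $j$ is not steep and $A_j(o)\ge1/2$, then $o_j\ge1/4$. Part (a) gives $\|B_j\|\le2M\gamma^{i-1}$, which suffices.
- If $j$ is not steep and $A_j(o)<1/2$, then evaluating (2) at $o$ gives $\kappa_j\le2M$. The claim follows from $\|B_j\|=\kappa_j\|A_j\|$.

The sum is therefore at most $12M\gamma^{i-1}o_j=\gamma^io_j/2$.

(c) It suffices to show $|t_j-o_j|\le\gamma^io_j$ for $j\in I_i$. This is clear for $i=0$. For $i\ge1$, induction on the layer gives

$$
0\le t_j\le A_j(t)\le A_j(o)+\|A_j\|\le(2+4\gamma^{i-1})o_j .
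$$

Since $1+4\gamma^{i-1}\le\gamma^i$, the claim follows. ∎

### A.2 Proof of Theorem 1

**The backward pass.** Fix $c\in\Gamma$ and let $G^L=h-c^Ty$. We construct affine functions $G^{L-1},\dots,G^{-1}$, where $G^i$ depends only on layers up to $i$ and is nonnegative on $Q_i$.

Given $G=G^i$, write $G=G'+\sum_{j\in I_i}G_jt_j$, and let $U=\{j\in I_i:G_j<0\}$. Minimizing over layer $i$ shows that

$$
G'-\sum_{j\in U}|G_j|\min\{A_j,B_j\}\ge0\quad\text{on }Q_{i-1}.
$$

The left side is the maximum over $\alpha\in[0,1]^U$ of

$$
R_\alpha=G'-\sum_{j\in U}|G_j|\bigl((1-\alpha_j)A_j+\alpha_jB_j\bigr).
$$

This expression is affine in each of $\alpha$ and $t$, and both range over compact convex sets. By the minimax theorem, a single $\alpha$ makes $R_\alpha\ge0$ on $Q_{i-1}$. For this $\alpha$,

$$
G^i=R_\alpha+\sum_{j\in I_i\setminus U}G_jt_j+\sum_{j\in U}|G_j|\bigl((1-\alpha_j)(A_j-t_j)+\alpha_j(B_j-t_j)\bigr), \tag{3}
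$$

and every term is nonnegative on $Q_i$. Define

$$
\sigma_i=\sum_{j\in U\text{ steep}}|G_j|\alpha_j,\qquad
G^{i-1}=R_\alpha+\sum_{j\in U\text{ steep}}|G_j|\alpha_jB_j .
$$

Then $G^{i-1}\ge0$ on $Q_{i-1}$. Substitution gives the two identities

$$
G^{i-1}=G'+\sigma_i-\sum_{j\in U}|G_j|\bigl((1-\alpha_j)A_j+\alpha_j\tilde B_j\bigr), \tag{4}
$$

$$
G^i+\sigma_i=G^{i-1}+\sum_{j\in I_i\setminus U}G_jt_j+\sum_{j\in U}|G_j|\bigl((1-\alpha_j)(A_j-t_j)+\alpha_j(\tilde B_j-t_j)\bigr). \tag{5}
$$

Every term on the right of (5) is nonnegative on $Q_i$.

**The cost of flattening.** For steep $j$ we have $B_j(o)-o_j\ge L$. Evaluating (3) at $o$ therefore gives $\sigma_i\le G^i(o)/L$. Evaluating (5) at $o$ then gives $G^{i-1}(o)\le(1+1/L)G^i(o)$. Since $G^L(o)\le2h$ and $\sigma_0=0$,

$$
\sum_i\sigma_i\le2h\bigl((1+1/L)^L-1\bigr)\le4h .
$$

Sum (5) over $i$, and add $4h-\sum_i\sigma_i$ to both sides. This writes $5h-c^Ty$ as a nonnegative constant plus a nonnegative combination of the functions

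$$
t_j,\qquad A_j-t_j,\qquad\tilde B_j-t_j. \tag{6}
$$

These functions do not depend on $c$. For $j\in I_i$, their multipliers are at most $w_j=\max_{c\in\Gamma}|G^i_j|$.

**The total weight.** Define

$$
E_i=\sum_{i'\le i}\gamma^{i'}\sum_{j\in I_{i'}}o_j\max_{c\in\Gamma}|G^i_j|,\qquad E_{-1}=0.
$$

Apply the triangle inequality to each coefficient in (4), and then use Lemma 1(b):

$$
E_{i-1}\le E_i-\gamma^i\sum_{j\in I_i}w_jo_j+\sum_{j\in I_i}w_j\bigl(\|A_j\|+\|\tilde B_j\|\bigr)
\le E_i-\frac{\gamma^i}{2}\sum_{j\in I_i}w_jo_j .
$$

Hence $\sum_i\gamma^i\sum_{j\in I_i}w_jo_j\le2E_L$.

For each output coordinate $k$, both $h+y_k$ and $h-y_k$ are nonnegative on $Q_L$, and one of them is at most $h$ at $o$. By Lemma 1(a),

$$
E_L\le\sum_{k=1}^m\|y_k\|\le2mh\gamma^L .
$$

Finally, replace each function $F$ in (6) by $F-\min_{Q_L}F$, and move the nonnegative difference into the constant term. That term is at most $6h$, because $5h-c^Ty\le6h$. By Lemma 1(b) and (c), each shifted function belonging to $j\in I_i$ has maximum at most $2\|F\|\le3\gamma^io_j$. Counting the constant term with $F_\omega=1$, the total weight is at most

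$$
6h+9\cdot2E_L\le42\,mh\gamma^L .\qquad∎
$$

### A.3 Proof of Theorem 2

We write $\mathbb E$ and $\|\cdot\|_2$ for the mean and the $L^2$ norm under the uniform measure on $\{\pm1\}^m$, and $\varphi_-=\max\{-\varphi,0\}$. With $\gamma=24(L+1)$ as before, set

$$
r=\lceil\log_2(64m\gamma^L)\rceil,\qquad
N=\sum_{i\le r+1}\binom mi,\qquad
n=4^{r+5}N,\qquad
\xi=2^{-r-3}.
$$

Note that $\xi\le2^{-9}$.

**Lemma 2.** *There are points $a^1,\dots,a^n\in\{\pm1\}^m$ whose empirical mean $\hat{\mathbb E}$ satisfies, for every polynomial $\varphi$ of degree at most $r+1$,*

$$
|\hat{\mathbb E}\varphi-\mathbb E\varphi|\le\xi\|\varphi\|_2,\qquad
\hat{\mathbb E}\varphi_-\le\mathbb E\varphi_-+\xi\|\varphi\|_2 .
$$

*Proof.* Draw the points independently and uniformly. By homogeneity we may restrict to $\|\varphi\|_2\le1$. The $N$ multilinear monomials are orthonormal and take values $\pm1$. By Cauchy–Schwarz, the expected supremum of $|\hat{\mathbb E}\varphi-\mathbb E\varphi|$ is at most $\sqrt{N/n}$. The same bound holds for the expected supremum of $\frac1n\sum_i\varepsilon_i\varphi(a^i)$, where the $\varepsilon_i$ are independent uniform signs.

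The map $v\mapsto v_-$ is 1-Lipschitz. By the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), the expected supremum of $\hat{\mathbb E}\varphi_--\mathbb E\varphi_-$ is at most twice the last quantity. Both suprema in the lemma are nonnegative, and for some sample their sum is at most $3\sqrt{N/n}\le\xi$. ∎

Let $\mathcal A=\{a^1,\dots,a^n\}$.

**Part (a).** By Hoeffding's inequality and a union bound, at least 99% of the vectors $c$ satisfy

$$
\max_i|c^Ta^i|\le\tau:=\sqrt{2m\ln(200n)} .
$$

If $r+1\le m$, then $N\le(em/(r+1))^{r+1}$. Otherwise $N=2^m\le2^r$. Since $r=\Theta(s)$, in both cases $\ln(200n)=O(s\log(2+m/s))$.

**Part (b).** Let $h=m/20$, and let $\Gamma$ be the set of $c\in\{\pm1\}^m$ with $|c^Ty|\le h$ on $Q_L$. Suppose, for a contradiction, that $\Gamma$ has density $\beta>1/2$.

For each $k$, the set $\Gamma$ then contains two vectors that differ only in coordinate $k$. Subtracting their inequalities gives $|y_k|\le h$ on $Q_L$, so Theorem 1 applies. Extend each $\mu_\omega$ by zero outside $\Gamma$. By hypothesis, there are points $t^i\in Q_L$ with $y(t^i)=a^i+\Delta^i$ and $\|\Delta^i\|_\infty\le1/20$.

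Let $(T\varphi)(a)$ be the expected value of $\varphi$ after each coordinate of $a$ is flipped independently with probability $1/4$. This operator preserves nonnegativity and multiplies monomials of degree $i$ by $2^{-i}$. Let $T'$ be $T$ followed by truncation to degree at most $r$. Then $T'$ is a self-adjoint contraction, and $\|(T-T')\varphi\|_2\le2^{-r-1}\|\varphi\|_2$.

We estimate the following quantity in two ways:

$$
\Phi=\frac1n\sum_{i=1}^n(T'S_i)(a^i),\qquad
S_i(c)=\mathbf 1_\Gamma(c)\Bigl(\frac m4-c^Ty(t^i)\Bigr).
$$

*From the factorization.* Since $T\mu_\omega\ge0$, we have $\mathbb E(T'\mu_\omega)_-\le2^{-r-1}\max\mu_\omega$. Lemma 2 then gives $\hat{\mathbb E}(T'\mu_\omega)_-\le2^{-r}\max\mu_\omega$. As $S_i=\sum_\omega F_\omega(t^i)\mu_\omega$,

$$
\Phi\ge-\sum_\omega(\max F_\omega)\,\hat{\mathbb E}(T'\mu_\omega)_-
\ge-2^{-r}\cdot42\,mh\gamma^L
\ge-\frac{2.1\,m}{64}>-\frac m{30}. \tag{7}
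$$

*Directly.* Put $\varphi_0=T'\mathbf 1_\Gamma$ and $\varphi_k=T'(c_k\mathbf 1_\Gamma)$ for $1\le k\le m$. Each has norm at most 1. Define

$$
\psi(a)=\frac m4\varphi_0(a)-\sum_{k=1}^ma_k\varphi_k(a).
$$

Then $(T'S_i)(a^i)=\psi(a^i)-\sum_k\Delta^i_k\varphi_k(a^i)$.

The polynomial $\psi$ has degree at most $r+1$ and norm at most $5m/4$. By self-adjointness, $\mathbb E\varphi_0=\beta$ and $\mathbb E[a_k\varphi_k]=\beta/2$. Hence $\mathbb E\psi=-\beta m/4\le-m/8$.

Since $|\varphi_k|=\varphi_k+2(\varphi_k)_-$, Lemma 2 gives $\hat{\mathbb E}|\varphi_k|\le1+3\xi$. Applying Lemma 2 to $\psi$ as well,

$$
\Phi\le-\frac m8+\frac{5m}4\xi+\frac m{20}(1+3\xi)\le-\frac m{16}.
$$

This contradicts (7). ∎

### A.4 Proof of Theorem 3

The case $|V|=1$ is trivial. Otherwise let $H=\lceil\log_2|V|\rceil$ and $n=2^H$. List $V$ as $v_1,\dots,v_n$, with repetitions, and put $\rho=\max_i\|v_i\|_\infty$.

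Barycentric coordinates in a triangulation of $\operatorname{conv}V$ give continuous weights $\lambda_i(x)\ge0$, summing to 1, with $f=\sum_i\lambda_iv_i$. Let $S_j=\lambda_1+\dots+\lambda_j$ and $S_0=0$. Fix large integers $N$ and $M\ge H$.

**The network.** For $1\le j<n$, choose a network $\tilde S_j$ with one hidden layer and $|\tilde S_j-S_j|<1/N$ on $K$ (Leshno et al., 1993). Two more layers compute the switches

$$
w_{j,r}=\Bigl[1-\bigl[1-(N\tilde S_j-r)\bigr]_+\Bigr]_+,\qquad r=1,\dots,N.
$$

For each $r$, take a complete binary tree with leaves $1,\dots,n$, and give its root mass 1. Consider a node with mass $p$ whose left subtree ends at leaf $j$. It gives mass

$$
z=[\,w_{j,r}-M(1-p)\,]_+
$$

to its left child and mass $p-z$ to its right child. The trees take $H$ layers. With leaf masses $p_{i,r}$, the output is

$$
g=\frac1N\sum_{r,i}p_{i,r}v_i .
$$

A value $v$ needed in a later layer is carried forward as $[v+b]_+-b$, with $b$ so large that the neuron's lower bound is nonnegative. This removes all skip connections without changing the relaxation.

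**The relaxation.** Under optimal bounds, every switch lies in $[0,1]$ on $Q_L$. Indeed, its inner activation is nonnegative, so its outer pre-activation is at most 1.

We claim that every mass at level $i$ of a tree lies in $[-i/M,1]$ on $Q_L$. This holds at the root. Suppose that $p\in[-\theta,1]$ with $\theta=i/M$, and let $w$ be the node's switch. The pre-activation of $z$ lies in $[-M(1+\theta),1]$. The optimal bounds lie inside this interval, so the relaxed value of $z$ is nonnegative and at most the chord of the ReLU over the interval:

$$
0\le z\le\frac{w+M(p+\theta)}{1+M(1+\theta)}\le\min\Bigl\{1,\ p+\theta+\frac1M\Bigr\}.
$$

Both $z$ and $p-z$ therefore lie in $[-\theta-1/M,1]$, which proves the claim.

In each tree the leaf masses sum to 1 identically, and each is at least $-H/M$. Hence every point of $\tilde{\mathcal Z}$ is within $2nH\rho/M$ of $\operatorname{conv}V$.

**The function computed.** Fix $x\in K$. All but at most $4n$ values of $r$ satisfy $|S_j(x)-r/N|\ge2/N$ for every $1\le j<n$. For such $r$, the switch $w_{j,r}$ equals 1 if $S_j(x)>r/N$, and 0 otherwise. The whole unit of mass then reaches the leaf $i$ with $S_{i-1}(x)<r/N\le S_i(x)$.

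The number of $r$ in that range differs from $N\lambda_i(x)$ by at most 1. The exceptional trees have masses in $[-1,1]$, by the claim above. Hence $\|g(x)-f(x)\|_\infty=O(n^2\rho/N)$. Taking $M$ and $N$ large completes the proof. ∎

### A.5 Proof of Corollary 1

**Parts 1 and 4.** Let $K=[0,1]$. Let $f$ be a polygonal path whose vertices are the points of $\mathcal A$, the standard basis vectors, and the negatives of all of these. It is computed with one hidden layer, and its hull $P$ is origin-symmetric with nonempty interior.

Suppose that $g$ is within $1/20$ of $f$ and that $\tilde{\mathcal Z}\subseteq DP$. Some $c$ satisfies both conclusions of Theorem 2. For this $c$ we have $\max_P|c^Ty|\le\tau$, where $\tau\ge1$ is as in Appendix A.3. Thus

$$
D\ge\frac m{20\tau}=\Omega\left(\sqrt{\frac m{s\log(2+m/s)}}\right).
$$

For $L\le m$ we have $s=O(L\log m)$, which gives part 1. If $D$ is bounded, the same inequality forces $s=\Omega(m)$, which gives part 4.

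For the upper bounds, Theorem 3 reduces the task to finding a small set $V$ with $P\subseteq\operatorname{conv}V\subseteq DP$. Since $P$ contains a neighborhood of the origin, the additive error can be absorbed by an arbitrarily small increase in $D$.

**Part 2.** We use the tensor argument of Barvinok (2014). John's theorem implies that a compact symmetric set $S$, in a space of dimension at most $N$, contains at most $N^2$ points whose symmetric convex hull contains $S/\sqrt N$.

Apply this to $S=\{\pm x^{\otimes q}:x\in P\}$, with $N=\binom{m+q}q\le(e(1+m/q))^q$. We obtain at most $N^2$ points $x_i\in P$ with

$$
|c^Tx|^q\le\sqrt N\max_i|c^Tx_i|^q\qquad(x\in P,\ c\in\mathbb R^m).
$$

So $V=\{\pm N^{1/(2q)}x_i\}$ works with $D=\sqrt{e(1+m/q)}$. Theorem 3 then uses at most $2q\log_2(e(1+m))+5$ layers. When $C\log m\le L\le m$, we may take an integer $q=\Theta(L/\log m)$, which gives part 2.

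**Part 3.** Let $\theta=\eta/(1+\eta)$. By the volume bound, $P$ has a $\theta$-net $V_0\subseteq P$ in its own norm with

$$
|V_0|\le(1+2/\theta)^m=(3+2/\eta)^m .
$$

Comparing support functions in $P\subseteq V_0+\theta P$ gives $(1-\theta)P\subseteq\operatorname{conv}V_0$. Hence $V=(1+\eta)V_0$ works with $D=1+\eta$. ∎
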